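# Pivoting on a Random Instance: A Short Proof of the Ailon–Charikar–Newman Bounds for Ranking and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon, Charikar and Newman showed that random pivoting approximates feedback arc set on tournaments, correlation clustering on complete graphs, rank aggregation and consensus clustering. Their best ratios come from rounding a linear program: 5/2 for weights obeying probability constraints, 2 if the triangle inequality also holds, and 4/3 for aggregation when the rounded solution is compared with a random input. Their proof maximizes polynomials in six variables through tables of cases. We reprove all of their approximation guarantees, for ranking and clustering together, from two short lemmas. The idea is to view LP rounding as ordinary pivoting on a random instance. The ratios 2 and 4/3 then need no case analysis, and 5/2 needs one use of Schur's inequality. All ratios hold in expectation.

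**Key Words and Phrases:** Rank aggregation, consensus clustering, correlation clustering, feedback arc set, tournaments, LP rounding

## 1. Introduction

Pairwise judgments about a set of objects seldom fit together. Match results contain cycles, and a classifier may link $i$ to $j$ and $j$ to $k$ while separating $i$ from $k$. In FAS-TOURNAMENT we seek a ranking that contradicts as few judgments as possible, and in CORRELATION-CLUSTERING we seek such a clustering. When the judgments are averages of complete rankings or clusterings, the problems are called RANK-AGGREGATION and CONSENSUS-CLUSTERING.

Ailon, Charikar and Newman [2008], henceforth ACN, treat all four problems with one method: choose a random pivot, split the other objects by their relation to it, and recurse. The relation comes either from the input or from coins biased by an LP solution. This article gives a simpler proof of their guarantees.

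**1.1. PREVIOUS WORK.** ACN analyze the combinatorial algorithm by building a fractional packing of inconsistent triangles. Van Zuylen and Williamson [2009] derandomized pivoting using an average over the pivot of a single step. Their argument is the simplest we know for the ratio 3. Chawla et al. [2015] give a general step-by-step analysis of LP pivoting for clustering, which leaves an inequality to be checked on each triangle.

The difficulty of the LP bounds lies in these triangle inequalities. The bounds began as conjectures supported by numerical evidence and were proved in a separate report [Ailon et al. 2005]. In the journal version they rest on four lemmas about polynomials in six variables (ACN, Lemmas 7.3–7.6). Ranking and clustering are handled separately, and three tables of maxima are left for the reader to verify. We know of no substantially shorter earlier proof of these bounds.

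**1.2. OUR RESULTS.** We prove every entry of ACN's main table of results, for their algorithms. The entries are their Theorems 3.1, 4.3, 5.3, 6.1–6.3, 7.1 and 7.2, and are collected in Table I. We also recover their ratio 6/5 for three voters. Their hardness theorem is a separate result and is not treated here.

**Table I. Expected approximation ratios, for both ranking and clustering unless noted**

| Weights | Pivoting | LP pivoting |
|---|---|---|
| Unweighted | 3 | 5/2 |
| Probability constraints | 5 | 5/2 |
| Triangle inequality (ranking only) | 2 | – |
| Probability constraints and triangle inequality | 2 | 2 |
| Aggregation (better of the algorithm and a random input) | 11/7 | 4/3 |

The simplification is in the last column. We toss all the coins of the LP algorithm in advance. This produces a random unweighted instance whose expected cost is exactly the LP value, so it remains only to pay for the pairs that pivoting then *flips*. Two facts suffice:

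- The three pairs of an inconsistent triangle are flipped symmetrically (Lemma 3.1).
- With all other randomness fixed, a pair is flipped for at most one outcome of its own coin (Lemma 6.2).

Under probability constraints and the triangle inequality, these facts show in a few lines that rounding a feasible point $x$ loses at most $\sum_e x_e(1-x_e)$. That bound gives both 2 and 4/3. Under the same constraints it also gives 3/2, by rounding a different point (Corollary 6.3). For clustering, the ratio 3/2 was obtained by Chawla et al. [2015] with computer assistance.

For the first column we claim less. Lemma 3.1 is the known averaging argument, stated for random instances, and our proofs of 3, 5 and 2 are not appreciably shorter than the best known ones. For 11/7 we replace an omitted multivariate maximization by two explicit identities.

Section 2 sets up a common notation. Sections 3–5 prove the first column. Section 6 proves the last column and does not depend on Sections 4 and 5. Section 7 proves the one polynomial inequality that Section 6 needs. Sections 8 and 9 discuss related work and open problems.

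## 2. Preliminaries and Definitions

Let $V=\{1,\dots,n\}$ and let $P$ be its set of unordered pairs. A *triangle* is the set of three pairs spanned by three vertices. For numbers $f_e$ and $S\subseteq P$, we write $f(S)=\sum_{e\in S}f_e$.

**Labelings.** A *labeling* is a vector in $\{0,1\}^P$.

- In ranking, for $i<j$, label 1 means the arc $i\to j$ and label 0 means $j\to i$. A ranking directs each pair from its earlier vertex to its later one. A pattern of labels on a triangle is *bad* if it is a directed cycle.
- In clustering, label 1 means $(-)$ and label 0 means $(+)$. A clustering gives label 1 to the pairs it separates. A pattern on a triangle is *bad* if it has exactly one $(-)$.

A *solution* is a ranking or a clustering, as appropriate. No solution has a bad triangle.

**Weights.** In ranking we pay $w_{ij}\ge0$ for placing $j$ before $i$. In clustering we pay $w^+_{ij}\ge 0$ for separating $i$ and $j$, and $w^-_{ij}\ge 0$ for joining them. The least total cost of a solution is $\mathrm{OPT}$. The *triangle inequality* is $w_{ik}\le w_{ij}+w_{jk}$ for all distinct $i,j,k$, with $w^-$ in place of $w$ for clustering.

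The *probability constraints* say that the two weights of each pair sum to 1. Under them, a pair $e$ is described by one number $w_e\in[0,1]$, namely $w_{ij}$ with $i<j$ or $w_{ij}^-$, and label $h$ costs $|h-w_e|$. The unweighted problems are the case $w\in\{0,1\}^P$.

**The LP.** Call $x\in[0,1]^P$ *feasible* if
$$\sum_{e\in t}|b_e-x_e|\ge1\qquad\text{for every triangle }t\text{ and every bad pattern }b\text{ on }t.\tag{1}$$
These are the usual linear constraints. In ranking, with $x_{ji}=1-x_{ij}$, the cycle $i\to j\to k\to i$ gives $x_{ki}\le x_{kj}+x_{ji}$. In clustering, the pattern with $(-)$ on $ik$ gives $x_{ik}\le x_{ij}+x_{jk}$. So, under probability constraints, the weights obey the triangle inequality exactly when $w$ is feasible.

Under probability constraints, the LP minimizes
$$\mathrm{LP}(x)=\sum_e c_e,\qquad c_e=x_e(1-w_e)+(1-x_e)w_e,$$
over feasible $x$. Every solution is feasible, so the minimum is at most $\mathrm{OPT}$. We also put
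$$Z=\mathrm{LP}(w)=\sum_e z_e,\qquad z_e=2w_e(1-w_e).$$

**Aggregation.** Here $w$ is the average of $k$ input solutions, so the cost of a solution is its mean number of disagreements with the inputs. By convexity $w$ is feasible. A uniformly random input has expected cost $Z$.

**The algorithm.** The following procedure is ACN's KWIKSORT for ranking and their KWIKCLUSTER for clustering. It takes a labeling $H$ and is first called with $U=V$.

> PIVOT$(U,H)$
>
> If $U$ is empty, stop. Otherwise choose $v\in U$ uniformly at random.
>
> *Ranking:* recursively rank the in-neighbors of $v$ in $U$, then place $v$, then recursively rank its out-neighbors in $U$.
>
> *Clustering:* output $v$ and its $(+)$-neighbors in $U$ as a cluster, and recurse on the rest of $U$.

A call *settles* those pairs of $U$ that it does not pass to a recursive call. A pair is *flipped* if its label in the output differs from its label in $H$. Let $D$ be the set of flipped pairs.

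**OBSERVATION 2.1.** *A call with pivot $v$ examines only labels of pairs containing $v$, and these pairs are not flipped. The pairs it settles and flips are exactly the pairs opposite $v$ in the bad triangles of $U$ through $v$.*

Indeed, in ranking the call flips the arc $j\to i$ exactly when $i\to v\to j$. In clustering it flips a $(-)$ pair exactly when both ends are $(+)$-neighbors of $v$, and a $(+)$ pair exactly when one end is and the other is not.

## 3. Pivoting on Unweighted Instances

We allow $H$ to be random, since Section 6 will need this. Given functions $\varphi_e:\{0,1\}\to\mathbb R$, write $\varphi(S)=\sum_{e\in S}\varphi_e(H_e)$.

**LEMMA 3.1.** *Let the labels of $H$ be independent, possibly constant. If*
$$\mathbf E\big[\mathbf 1\{t\text{ is bad}\}\,\varphi(t)\big]\le0\quad\text{for every triangle }t,$$
*then $\mathbf E[\varphi(D)]\le0$.*

PROOF. We use induction on $n$. For $n\le 2$ nothing is flipped. Let $D_v$ be the set of pairs that the first call settles and flips if its pivot is $v$. By Observation 2.1,
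$$\frac1n\sum_{v}\varphi(D_v)=\frac1n\sum_{t\text{ bad}}\varphi(t),$$
so the first call contributes at most 0 in expectation.

Now condition on the pivot and on the labels of the pairs containing it. This fixes the vertex sets of the recursive calls. The labels inside those sets remain independent, with their original distributions. By induction, each recursive call also contributes at most 0 in expectation. ∎

**THEOREM 3.2.** *On an unweighted instance, PIVOT with $H=w$ has expected cost at most $3\,\mathrm{OPT}$.*

PROOF. Let $F$ be the set of pairs on which an optimal solution differs from $H$. Every bad triangle meets $F$, so Lemma 3.1 applies to $\varphi_e=1-3\cdot\mathbf 1\{e\in F\}$. It gives $\mathbf E|D|\le3\,\mathbf E|D\cap F|\le3|F|$. ∎

## 4. Pivoting on Weighted Instances

In this section and the next, $H$ is the *majority labeling*: each pair gets its cheaper label, with ties broken arbitrarily. Let $\ell_e$ be the cost of that label and $a_e\ge\ell_e$ the cost of the other. Let $c_e^*\in\{\ell_e,a_e\}$ be the cost of $e$ in a fixed optimal solution. Every bad triangle contains a pair $f$ with $c_f^*=a_f$.

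If the weights obey both probability constraints and the triangle inequality, then $\ell_e=|H_e-w_e|$, and (1) gives
$$\ell(t)\ge1\quad\text{and}\quad a(t)=3-\ell(t)\le2\qquad\text{for every bad triangle }t.\tag{2}$$

Let $A$ denote the expected cost of PIVOT on $H$. The next lemma is a form of the budget argument of van Zuylen and Williamson [2009].

**LEMMA 4.1.** *If $\beta_e\ge\ell_e$ for every pair, and $\beta(t)\ge a(t)$ for every bad triangle, then $A\le\beta(P)$.*

PROOF. The cost is $a(D)+\ell(P\setminus D)\le\beta(P)+(a-\beta)(D)$. Apply Lemma 3.1 with $\varphi=a-\beta$. ∎

**THEOREM 4.2.** *Under probability constraints, $A\le5\,\mathrm{OPT}$. If the triangle inequality also holds, then $A\le2\,\mathrm{OPT}$. For ranking, the triangle inequality alone implies $A\le2\,\mathrm{OPT}$.*

PROOF. For the first claim take $\beta=5c^*$. Since $a_f\ge1/2$ and all weights are at most 1, a bad triangle has $a(t)\le a_f+2\le5a_f\le5c^*(t)$.

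For the other claims take $\beta=2c^*$. It suffices to show $a(t)\le2\ell(t)$ on bad triangles. Under both constraints this follows from (2). In ranking, on a cycle $i\to j\to k\to i$, the inequality $w_{ij}\le w_{ik}+w_{kj}$ bounds the $a$-value of one pair by the sum of the $\ell$-values of the other two. Add the three such inequalities. ∎

## 5. The Ratio 11/7 for Aggregation

The expected cost of the better of two solutions is at most any convex combination of their expected costs. It is therefore enough to bound a combination of $A$ and $Z$.

**THEOREM 5.1.** *For RANK-AGGREGATION and CONSENSUS-CLUSTERING, $\frac37A+\frac47Z\le\frac{11}7\mathrm{OPT}$. With $k=3$ inputs, $\frac25A+\frac35Z\le\frac65\mathrm{OPT}$.*

PROOF. We apply Lemma 4.1 with $\beta=(11c^*-4z)/3$. Since $z_e=2a_e\ell_e\le2c_e^*$, we have $\beta_e\ge c_e^*\ge\ell_e$. Also
$$3(a_e-\beta_e)=11a_e-8a_e^2-11c_e^*.$$
Fix a bad triangle $t$. For its pair $f$ with $c_f^*=a_f\ge1/2$, the right side equals
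$$-8a_f^2=10a_f-7-(2a_f-1)(4a_f+7)\le10a_f-7.$$
For each of the other two pairs, $c_e^*\ge1-a_e$, so the right side is at most
$$22a_e-8a_e^2-11=10a_e-\tfrac{13}2-8\left(a_e-\tfrac34\right)^2\le10a_e-\tfrac{13}2.$$
The sum over $t$ is at most $10a(t)-20$, which is nonpositive by (2).

For $k=3$ take $\beta=3c^*-\frac32z$. If $a_e=1$, then $\beta_e\ge0=\ell_e$. Otherwise $a_e=2/3$, and $\beta_e$ is $1/3$ or $4/3$ according as $c_e^*$ is $\ell_e$ or $a_e$. In both cases $\beta_e\ge\ell_e$. By (2), all three pairs of a bad triangle have $a_e=2/3$, so $\beta(t)\ge\frac43+\frac13+\frac13=a(t)$. ∎

## 6. Rounding the LP by Pivoting on a Random Instance

We assume probability constraints throughout this section. Given a feasible $x$, ACN's algorithms LP-KWIKSORT and LP-KWIKCLUSTER run PIVOT, but each time they need the label of a pair $e$ they toss a coin that shows 1 with probability $x_e$. Let $A(x)$ be their expected cost.

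**THEOREM 6.1.** *For both ranking and clustering, with probability constraints, every feasible $x$ satisfies the following.*

*(a) $A(x)\le\frac52\mathrm{LP}(x)$.*

*(b) If the weights also obey the triangle inequality, then*
$$A(x)\le\mathrm{LP}(x)+\sum_ex_e(1-x_e)\le2\,\mathrm{LP}(x)-\tfrac12Z.$$

Take $x$ optimal. Part (a) gives the ratio 5/2, and part (b) gives the ratio 2. Part (b) also rearranges to
$$\tfrac23A(x)+\tfrac13Z\le\tfrac43\mathrm{LP}(x),$$
which gives the ratio 4/3 for aggregation. As in ACN, all three bounds hold against the LP value.

No label is needed twice, so we may toss all the coins first. The algorithm is then PIVOT on a random labeling $H$ with independent labels and $\Pr[H_e=1]=x_e$. The expected cost of $H$ itself is $\mathrm{LP}(x)$. Flipping a pair $e$ with label $h$ changes the cost by $g_e(h)=1-2|h-w_e|$. Hence
$$A(x)=\mathrm{LP}(x)+\mathbf E[g(D)].\tag{3}$$

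In both parts, Lemma 3.1 will let us replace $g$ by another function $\psi$. The following lemma then bounds $\mathbf E[\psi(D)]$ one pair at a time.

**LEMMA 6.2.** *Suppose that $m_e\ge0$ and $\Pr[H_e=h]\,\psi_e(h)\le m_e$ for every pair $e$ and both labels $h$. Then $\mathbf E[\psi(D)]\le\sum_em_e$.*

PROOF. Draw in advance an independent uniform pivot for each nonempty subset of $V$. Fix a pair $e$, and condition on these pivots and on all labels other than $H_e$.

Suppose $e$ is flipped when $H_e=h$. By Observation 2.1, that run never examines $H_e$. So the run with $H_e=1-h$ has the same output, and in that run $e$ is not flipped. Thus at most one value $h$ leads to a flip. The conditional expectation of $\mathbf 1\{e\in D\}\psi_e(H_e)$ is therefore either 0 or $\Pr[H_e=h]\,\psi_e(h)$, and both are at most $m_e$. ∎

PROOF OF THEOREM 6.1(b). Let $\psi_e(h)=|h-x_e|$. On any bad triangle $t$ of $H$, applying (1) to $w$ and then to $x$ gives
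$$g(t)=3-2\sum_{e\in t}|H_e-w_e|\;\le\;1\;\le\;\psi(t).$$
For both labels, $\Pr[H_e=h]\,\psi_e(h)=x_e(1-x_e)$. Lemma 3.1, applied to $g-\psi$, and Lemma 6.2 now give
$$\mathbf E[g(D)]\le\mathbf E[\psi(D)]\le\sum_ex_e(1-x_e).$$
With (3), this is the first inequality. The second follows from the identity $x_e(1-x_e)=c_e-\frac12z_e-(x_e-w_e)^2$. ∎

PROOF OF THEOREM 6.1(a). For fixed $x$, both $A(x)$ and $\mathrm{LP}(x)$ are affine in $w$, so we may assume $w\in\{0,1\}^P$. Call a label of $e$ *right* if it equals $w_e$, and *wrong* otherwise. Then $H_e$ is wrong with probability $y_e=|x_e-w_e|=c_e$. Let $r_e=y_e/(1-y_e)$, with $r_e=0$ if $y_e=1$.

Let $\psi_e$ be $\frac32r_e$ on the right label and $\frac32$ on the wrong one. Lemma 6.2, with $m_e=\frac32y_e$, gives $\mathbf E[\psi(D)]\le\frac32\mathrm{LP}(x)$. By (3), it remains to verify the hypothesis of Lemma 3.1 for $\varphi=g-\psi$, where
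$$\varphi_e=1-\tfrac32r_e\ \text{ on the right label},\qquad\varphi_e=-\tfrac52\ \text{ on the wrong label}.$$

Fix a triangle $t$ and number its pairs $1,2,3$. A pattern with one, two or three wrong labels has $\varphi(t)$ at most $-\frac12$, $-4$ or $-\frac{15}2$, respectively. So only the all-right pattern can contribute positively to $\mathbf E[\mathbf 1\{t\text{ is bad}\}\varphi(t)]$.

We may therefore assume that the all-right pattern is bad, that its probability $p=\prod_i(1-y_i)$ is positive, and that its contribution
$$\tfrac32\,p\,(2-r_1-r_2-r_3)$$
is positive. Then $r_1+r_2+r_3<2$, and (1) gives $y_1+y_2+y_3\ge1$. The other bad patterns contribute at most $-6p\,r_1r_2r_3$:

- In ranking, the reversed cycle has three wrong labels and probability $p\,r_1r_2r_3$.
- In clustering, let pair 1 be the one whose right label is $(-)$. The other two bad patterns are wrong on $\{1,2\}$ and on $\{1,3\}$. Their total probability is $p\,r_1(r_2+r_3)$. This is at least $2p\,r_1r_2r_3$, since $r_2r_3\le(r_2+r_3)^2/4\le(r_2+r_3)/2$.

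The total is thus at most $\frac32p\,(2-r_1-r_2-r_3-4r_1r_2r_3)$, which is nonpositive by Lemma 7.1 below. ∎

Part (b) holds for every feasible point, so we can also move $x$ toward $w$ before rounding.

**COROLLARY 6.3.** *If the weights obey probability constraints and the triangle inequality, and $x$ is feasible, then $A\big(\frac34x+\frac14w\big)\le\frac32\mathrm{LP}(x)$.*

PROOF. The point $u=\frac34x+\frac14w$ is feasible by convexity, and $\mathrm{LP}(u)=\frac34\mathrm{LP}(x)+\frac14Z$. By Theorem 6.1(b), $A(u)\le2\,\mathrm{LP}(u)-\frac12Z=\frac32\mathrm{LP}(x)$. ∎

## 7. Proving the Polynomial Inequality

The remaining lemma is a standard form of Schur's inequality. We include its proof.

**LEMMA 7.1.** *Let $y_1,y_2,y_3\in[0,1)$ have sum at least 1, and let $r_i=y_i/(1-y_i)$. Then $r_1+r_2+r_3+4r_1r_2r_3\ge2$.*

PROOF. The left side is nondecreasing in each $y_i$, so we may scale the $y_i$ down until their sum is 1. Order them so that $y_1\ge y_2\ge y_3$. Put $s=y_1y_2+y_2y_3+y_3y_1$ and $q=y_1y_2y_3$. Then $\prod_i(1-y_i)=s-q>0$, and
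$$(s-q)(r_1+r_2+r_3+4r_1r_2r_3-2)=(1-2s+3q)+4q-2(s-q)=1-4s+9q.$$
Since the $y_i$ sum to 1,
$$1-4s+9q=(y_1-y_2)^2(y_1+y_2-y_3)+y_3(y_1-y_3)(y_2-y_3)\ge0.\qquad∎$$

## 8. Related Work

The algorithms, the role of bad triangles and the comparison with a random input are all due to ACN. They credit the ratio 2 for ranking under the triangle inequality alone to Schudy, and Section 4 follows their triangle estimates. Pivoting on an auxiliary labeling and paying separately for the flips appears, with deterministic labelings, in van Zuylen and Williamson [2009] and Veldt [2022]. Tossing coins in advance is a standard device. To our knowledge, Lemma 6.2 and the resulting proof of Theorem 6.1 are new.

The ratio in Corollary 6.3 is not new. Ailon [2010] obtained 3/2 for aggregating partial rankings, and Chawla et al. [2015] obtained it for clustering under the constraints of the corollary. Both pass the LP values through a nonlinear rounding function. Ostovari and Zarei [2023; 2026] instead take the coin biases from the weights and solve no LP. We have not seen the mixture $\frac34x+\frac14w$ used before, although its guarantee could also be derived from ACN's Lemmas 7.4 and 7.6.

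Better ratios are known through other algorithms with longer analyses. Kenyon-Mathieu and Schudy [2007] gave a PTAS for FAS-TOURNAMENT and RANK-AGGREGATION. For CORRELATION-CLUSTERING, Chawla et al. [2015] round the same LP within 2.06, and a computer-assisted preprint of Azizeddin and Kipouridis [2026] goes slightly below 4/3 with stronger relaxations. For CONSENSUS-CLUSTERING, a preprint of Azgor et al. [2026] obtains $1.21+\varepsilon$.

## 9. Open Problems

- Lemmas 3.1 and 6.2 allow arbitrary independent coins. Can they give a short proof of the ratio 2.06 of Chawla et al. [2015]?
- Section 6 assumes probability constraints. Does its argument extend to the weights that arise from partial rankings [Ailon 2010]?
- Lemma 6.2 charges every pair in full, including pairs that are examined and hence never flipped. Can this slack improve the ratio 4/3 for the same algorithm?
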